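# Convergence and large orders of the bias expansion for diffusion on De Bruijn graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Challet and Marsili modelled the histories of the Minority Game by a diffusion on the De Bruijn graph of order $M$ with independent biases $\pm\epsilon$, and expanded the frequencies of visit in powers of $\epsilon$. We ask whether this expansion converges. For that model and each fixed $0<r<1$, we prove that the radius of convergence is at most $r$ with probability $\exp[-(2/(1+r^2))^{M+o(M)}]$. At large $M$ the series of a typical sample therefore converges at any fixed $|\epsilon|<1$. The exceptional samples, however, dominate the disorder average. At order $k=2^{\gamma M+o(M)}$, with $0<\gamma<1$, the mean squared norm of the coefficient is $(2^{1-\gamma}-1)^{-k+o(k)}$. The series of these mean squares, which was used to estimate the variance of the frequencies, diverges at every fixed nonzero bias once $M$ is large. We show that the resulting variance formula is nevertheless asymptotically exact.

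## I. Introduction

The agents of the Minority Game [1] react to the last $M$ winning choices, so the history performs a walk on a De Bruijn graph with $P=2^M$ vertices. Cavagna [2] argued that this walk can be replaced by independent uniform draws. Challet and Marsili [3] showed that biased transitions make the frequencies of visit $\rho^\mu$ non-uniform. They gave each history an independent bias $\pm\epsilon$, wrote the formal series $\rho=\sum_k\epsilon^k\rho_{(k)}$, and proposed the approximation

$$\langle\|\rho_{(k)}\|^2\rangle\simeq(1-1/P)^k/P, \tag{1}$$

which is exact for $k=1$. Summing it over $k$ gives the variance of $\rho^\mu$ on which their self-consistent theory rests. Coolen [4] later treated the game with real histories by generating functionals. To our knowledge, the convergence of the series has not been examined.

General results do not settle the question. The norm criterion of Markov chain perturbation theory [5] gives a radius that vanishes as $M\to\infty$. Skórski [6], who obtains sharp worst-case bounds for biased sources of order $M$, also notes that direct perturbation from the fair source is not uniform in $M$.

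For sparse random Markov matrices, the second eigenvalue is typically bounded by a root-mean-square row norm [7], and a matching lower bound is now known for directed Erdős–Rényi graphs [8]. That row norm plays a role below. But those results use the randomness of the graph, and the exceptional probability in [7] is polynomial in the size. Large deviations of the spectral radius have been studied for dense matrices with independent entries [9]. Here the graph is fixed, the bias must be allowed to be complex, and the relevant probabilities are stretched exponentials in $P$.

In this paper we find the exact exponent of these probabilities. We first show that walks on a De Bruijn graph can intersect themselves in only a few ways. This lets us bound moments of exponentially large order, and proves convergence for all but very rare samples. We then construct rare samples of matching probability, in which a small set of histories creates a complex pole. The two estimates together give the law that replaces Eq. (1) at large orders. The mechanism is of the kind discovered by Griffiths [10], which is also known to occur in nonequilibrium steady states [11].

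All results concern the diffusion model of [3], with independent signs. We make no claim about the biases generated by the agents themselves.

## II. De Bruijn graphs

The vertices are the binary words of length $M$. The two successors $\mu b$ of $\mu$, for $b=0,1$, are obtained by erasing the oldest letter and appending $b$. A walk $\mu_0,\dots,\mu_n$ spells a word $b_{-M}\cdots b_{n-1}$, with $\mu_t=b_{t-M}\cdots b_{t-1}$. Step $t$ leaves $\mu_t$ and writes $b_t$. There is exactly one walk of length $M$ from any vertex to any other.

Constants $c,C>0$ may depend on fixed parameters, but not on $M$. We write $X\lesssim Y$ for $X\le e^{C\log^2M}Y$.

The *pattern* of a walk, or of a pair of walks, records which of its vertices are equal. A vertex is *branching* if the walk leaves it by both edges.

**Lemma 1.** *Fix $C_0$. The number of patterns of walks, or of pairs of walks, of length at most $C_0M$ is $\lesssim1$. Each such walk has $O(\log M)$ branching vertices.*

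*Proof.* By adding connecting walks of length $M$, it suffices to treat one closed walk of a given length $N=O(M)$. Let $m_b(\mu)$ count its passages from $\mu$ to $\mu b$. Let $(X_t)$ be the stationary Markov chain whose edge distribution is $m_b(\mu)/N$. Since $X_0$ and $X_M$ determine the vertices between them, the entropies in bits satisfy

$$M\,\mathcal H(X_1|X_0)=\mathcal H(X_M|X_0)\le\log_2N .$$

The binary entropy of $x$ is at least $2\min(x,1-x)$. Hence

$$\beta:=\sum_\mu\min_b m_b(\mu)\le\frac{N\log_2N}{2M}=O(\log M).$$

In particular there are at most $\beta$ branching vertices.

At each vertex choose a most used outgoing edge and call it main. Make two lists:

- the $\beta$ steps along edges that are not main;
- the steps that use an edge for the first time and end on a vertex already visited.

The second list has $\#\text{edges}-\#\text{vertices}+1\le\beta+1$ entries. For each listed step, record its time and the time of the first visit to its endpoint. An unlisted step follows the main edge, and reaches a new vertex unless that edge was used before. The lists therefore determine the pattern, and there are $N^{O(\log M)}$ possible lists. ∎

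## III. The expansion in the bias

Let $W_0$ and $D$ be the matrices with nonzero entries $W_0(\mu,\mu b)=1/2$ and $D(\mu,\mu b)=(-1)^b/2$. Let $\xi$ be a diagonal matrix of independent uniform signs $\xi_\mu$, and let $\langle\cdot\rangle$ denote the average over them. As in [3], put

$$W_1=\xi D,\qquad W=W_0+\epsilon W_1,\qquad V=\sum_{i=0}^{M-1}W_0^i,\qquad T=W_1V .$$

Let $u$ be the uniform probability row vector and $\Pi=\mathbf 1u$. Then $W_0^M=\Pi$, $W\Pi=\Pi$ and $D\Pi=0$, so that

$$(I-\epsilon T)(I-W_0)=I-W. \tag{2}$$

Since $T\mathbf 1=0$, the stationary distribution is the rational function

$$\rho=u(I-\epsilon T)^{-1}=\sum_{k\ge0}\epsilon^k\rho_{(k)},\qquad \rho_{(k)}=uT^k . \tag{3}$$

Let $R$ be the radius of convergence of this series.

Norms are Euclidean for vectors and operator norms for matrices, unless marked HS (Hilbert–Schmidt). One has $\|W_0\|=\|D\|=1$. The rows of $DW_0^i$ are Haar functions of a scale fixed by $i$. It follows that $DV(DV)^{\sf T}$ is a sum of $M$ orthogonal projections, each fixing $\mathbf 1$, and $\|T\|=\sqrt M$. The norm criterion thus gives only $R\ge M^{-1/2}$.

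**Theorem 1.** *For each fixed $0<r<1$, as $M\to\infty$,*

$$\Pr(R\le r)=\exp\left[-\left(\frac{2}{1+r^2}\right)^{M+o(M)}\right].$$

*The same formula gives the probability that the spectral radius of $T$ is at least $1/r$.*

**Theorem 2.** *If $M\to\infty$ and $\log k/\log P\to\gamma\in(0,1)$, then*

$$\langle\|\rho_{(k)}\|^2\rangle^{1/k}\longrightarrow\frac1{2^{1-\gamma}-1}.$$

Equation (1) would give the limit $1$. At $k\approx\sqrt P$, for instance, the true limit is $1+\sqrt2$.

## IV. Typical disorder

Fix $0<r<1$ and put

$$\theta=\theta(r)=\frac{1+r^2}2,\qquad p_\pm=\frac{1\pm\epsilon}2 .$$

For complex $\epsilon$ of modulus $r$, every row of $W$ has squared norm $|p_+|^2+|p_-|^2=\theta$, whatever the signs.

For a vector or matrix $X(\epsilon)$, let $X^\sharp$ be the entrywise supremum of $|X|$ over $|\epsilon|\le r$. Write $\|f\|_q=\langle|f|^q\rangle^{1/q}$. If $f$ is a polynomial of degree at most $n$ in $\epsilon$, Cauchy's formula for its coefficients gives

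$$\|f^\sharp\|_q\le(n+1)\max_{|\epsilon|=r}\|f\|_q . \tag{4}$$

The next two estimates are proved in Appendices A and B.

**Lemma 2.** *Fix $C_0$. For $0\le n\le C_0M$,*

$$\langle\|(DW^n)^\sharp\|_{\rm HS}^2\rangle\lesssim P\theta^n,\qquad \langle\|(uW_1W^n)^\sharp\|^2\rangle\lesssim\theta^n/P .$$

**Proposition 1.** *Fix $\kappa>0$ with $\theta e^{2\kappa}<1$. There is an integer $K$ such that, for large $M$,*

$$\sup_{|\epsilon|\le r}\|(W^M-\Pi)^K\|\le1/P \tag{5}$$

*with probability at least $1-\exp(-\theta^{-M}e^{-2\kappa M})$.*

Call $\xi$ *regular* if (5) holds. Since $DW^{jM}=D(W^M-\Pi)^j$ and $\|W\|\le2$, a regular sample satisfies $\|DW^n\|\le P^{K-\lfloor n/(KM)\rfloor}$. Put $n_0=K(K+10)M$ and $H=\sum_{n\ge0}DW^n$. Then, uniformly in $|\epsilon|\le r$,

$$\|H\|\le P^C,\qquad\sum_{n\ge n_0}\|DW^n\|\le P^{-9}. \tag{6}$$

Splitting $W^n$ at its first factor $\epsilon W_1$ gives $H=DV(I+\epsilon\xi H)$. Therefore

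$$(I-\epsilon T)^{-1}=I+\epsilon\xi H,\qquad H=DV(I-\epsilon T)^{-1}. \tag{7}$$

Finally $uW^{n+1}-uW^n=\epsilon uW_1W^n$. Thus Lemma 2 and Eqs. (6) and (7) give

$$\langle\|(uW^{n_0})^\sharp\|^2\rangle\lesssim1/P,\qquad \|\rho-uW^{n_0}\|\le P^{-9}\ \text{ for regular }\xi. \tag{8}$$

## V. Rare disorder

The scale $\theta^{-M}$ has a simple origin. By Cauchy–Schwarz, the walks of length $M$ from a given vertex into a set of $s$ vertices have total weight at most $\sqrt{s\theta^M}$ in modulus. This suggests that a set needs about $\theta^{-M}$ vertices to sustain a mode of eigenvalue one, and prescribing its signs costs a factor $2^{-s}$. Appendix C constructs such a set and shows that its mode produces a pole of $\rho$.

**Proposition 2.** *Fix $0<r<1$ and a sufficiently small $\kappa>0$. There is $C$ such that, for large $M$, with probability at least $\exp(-\theta^{-M}e^{2\kappa M})$,*

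$$\|\rho_{(k)}\|\ge P^{-C}r^{-k}\quad\text{for all }k\ge0 .$$

*Proof of Theorem 1.* By (7), a regular sample has spectral radius less than $1/r$, so $R>r$. On the event of Proposition 2 we have $R\le r$, so the spectral radius is at least $1/r$. Let $\kappa\to0$. ∎

*Proof of Theorem 2.* Define $r_\gamma$ by $\theta(r_\gamma)=2^{-\gamma}$, that is, $r_\gamma^2=2^{1-\gamma}-1$.

If $r_\gamma<r<1$ and $\kappa$ is small, then $\theta^{-M}e^{2\kappa M}=o(k)$. Proposition 2 gives $\langle\|\rho_{(k)}\|^2\rangle\ge e^{-o(k)}r^{-2k}$.

If $r<r_\gamma$ and $\kappa$ is small, irregular samples have probability at most $\exp(-kP^c)$, and they satisfy $\|\rho_{(k)}\|^2\le M^k$. For regular samples, Eqs. (6) and (7) and Cauchy's estimate give $\|\rho_{(k)}\|\le P^Cr^{-k}$. Hence $\langle\|\rho_{(k)}\|^2\rangle\le e^{o(k)}r^{-2k}$.

Let $r\to r_\gamma$ in both bounds. ∎

## VI. Application to the frequencies of histories

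The theory of the Minority Game in [3] uses the inhomogeneity

$$\Delta\rho^2=\frac1P\sum_\nu\left[\langle(\rho^\nu)^2\rangle-\langle\rho^\nu\rangle^2\right].$$

It is estimated there by summing $\epsilon^{2k}\langle\|\rho_{(k)}\|^2\rangle/P$ over $k\ge1$ with the help of Eq. (1). That sum is in fact infinite, but the value obtained is the right one.

**Theorem 3.** *Fix a real $0<\epsilon<1$. For all sufficiently large $M$,*

$$\sum_k\epsilon^{2k}\langle\|\rho_{(k)}\|^2\rangle=\infty .$$

*Nevertheless, as $M\to\infty$, $P\langle\|\rho_{(k)}\|^2\rangle\to1$ for each fixed $k$, and $P^2\Delta\rho^2\to\epsilon^2/(1-\epsilon^2)$.*

*Proof.* The divergence follows from Proposition 2 with $r<\epsilon$. For the limits we use a tree recursion of the type familiar from random digraphs [12].

Let $n=\lfloor\sqrt M\rfloor$ and allow any complex $|\epsilon|=r<1$. Then $P(uW^n)^\nu$ is the total weight of the walks of length $n$ ending at $\nu$, and its modulus is at most $2^n$. These walks form a binary tree with distinct vertices, unless a prefix of $\nu$ of length at least $M-n$ has a period at most $n$. This happens for a fraction $2^{-M+O(n)}$ of the vertices, whose contribution is negligible.

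For the other vertices, the total weight has the law of $\tau_n$, where

$$\tau_0=1,\qquad\tau_{i+1}=w\tau_i+w'\tau_i' .$$

Here $\tau_i'$ is a copy of $\tau_i$, the weights $w,w'$ are uniform on $\{p_+,p_-\}$, and all four variables are independent. Thus $\langle\tau_i\rangle=1$ and $\langle|\tau_{i+1}|^2\rangle=\theta\langle|\tau_i|^2\rangle+\frac12$. Hence $\langle|\tau_n|^2\rangle\to1/(1-r^2)$.

By Lemma 2, for $n\le n'=O(M)$,

$$P\langle\|(uW^{n'}-uW^n)^\sharp\|^2\rangle\lesssim\theta^n, \tag{9}$$

so the left side tends to zero. For real $\epsilon$, both $\rho$ and $uW^{n_0}$ are probability vectors, so irregular samples are negligible. Equations (8) and (9) now give the limit of $P^2\Delta\rho^2$.

The average of $P\langle\|uW^n\|^2\rangle$ over the circle $|\epsilon|=r$ is a polynomial in $r^2$ with nonnegative coefficients. It tends to $1/(1-r^2)$ for every $r<1$, so each coefficient tends to $1$. Since $\rho_{(k)}$ is the coefficient of $\epsilon^k$ in $uW^{(k+1)M}$, Eq. (9) gives the statement for fixed $k$. ∎

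## VII. Conclusion

For independent biases $\pm\epsilon$ and large $M$, the expansion of the frequencies of histories converges at any fixed $|\epsilon|<1$, except on a set of samples whose probability is doubly exponentially small in $M$. We have found the exponent of this probability, and shown that the same samples fix the growth of the averaged coefficients at orders $P^\gamma$. The limits of large memory and large order do not commute. Taking the large-memory limit first, term by term, gives the correct variance.

## Appendix A

We prove Lemma 2. By (4) we may fix $|\epsilon|=r$. We may also replace $D$ by $W_1$, which changes only signs of rows.

Both quantities are sums over pairs of walks of length $n+1$ with a common endpoint, the second with a prefactor $P^{-2}$. It suffices to show that such a sum is $\lesssim P\theta^n$.

Expand each $W$ as $W_0+\epsilon W_1$, and call a step *marked* if it carries $W_1$. The first step is marked. Since $W_1W_0^M=0$, we keep only the terms with no $M$ consecutive unmarked steps. Every letter then lies in the starting vertex of a marked step or in the final vertex.

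If a term has nonzero average, every vertex that starts a marked step is left at least twice by the pair. The two final vertices are equal. So the pattern forces every letter to equal a letter at another position.

Fix such a pattern, with $v_1$ vertices left once and $v_2$ left at least twice. Group the letters into classes forced to be equal. At most $v_2$ classes contain the last letter of a vertex left at least twice. The other classes contain at most $v_1+2M$ letters in all, and at least two each. Hence at most $P\,2^{v_2+v_1/2}$ pairs have this pattern.

For a given pair, sum the moduli of the averages over all markings. Apart from an overall factor $r^{-2}$, a vertex left $m$ times contributes at most

$$2^{-m}\sum_{j\ \rm even}\binom mjr^j=\frac12\left[\Big(\frac{1+r}2\Big)^m+\Big(\frac{1-r}2\Big)^m\right].$$

This equals $\frac12$ for $m=1$ and is at most $\frac12\theta^{m/2}$ for $m\ge2$. Since $\theta\ge\frac12$, the pattern contributes at most

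$$r^{-2}P\,2^{-v_1/2}\,\theta^{\,n+1-v_1/2}\le r^{-2}P\theta^{n+1}.$$

Lemma 1 completes the proof. ∎

## Appendix B

We prove Proposition 1. We use Bonami's inequality [13]: a polynomial $f$ of degree at most $d$ in independent uniform signs satisfies $\|f\|_q\le(q-1)^{d/2}\|f\|_2$ for $q\ge2$. The aim is to apply it with only one sign for every $M$ steps.

Put $q=\theta^{-M}e^{-2\kappa M}$, which lies in $[2,P]$ for large $M$. Put $n=KM$ and fix $|\epsilon|=r$. We have

$$W^M-\Pi=\sum_{i=0}^{M-1}W^{M-1-i}(\epsilon W_1)W_0^i .$$

So $(W^M-\Pi)^K$ is a sum of $M^K$ products $Q_0\cdots Q_{n-1}$ with $Q_t\in\{W_0,\epsilon W_1,W\}$. Each of the $K$ consecutive blocks of $M$ factors contains one $\epsilon W_1$. All rows of all $Q_t$ have squared norm at most $\theta$.

Fix a product and a matrix entry, and restrict the sum over walks to one pattern. Call step $t$ *single* if $\mu_t$ is left only once. Scan the steps downwards from $t=n-1$, with the following rules.

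- If $t$ is not single, or $Q_t=W_0$, pass to $t-1$.
- If $t$ is single and $Q_t=\epsilon W_1$, *select* $t$, declare the steps in $(t-M,t]$ *covered*, and pass to $t-M$.
- If $t$ is single and $Q_t=W$, split the sum into two terms, with $Q_t$ replaced by $W_0$ and by $\epsilon W_1$. Apply the previous rules to each.

This gives at most $(n+1)^K$ terms. Let $f$ be one of them, with $d\le K$ selected steps. The uncovered single steps have weight $\frac12$, and we call them *idle*. Let $a$ be the number of steps that are not idle. Then $a\ge(d-1)M$.

**Case $a\le n/12$.** The covered steps meet at most $2d\le K/6+2$ blocks. In each other block, the step carrying $\epsilon W_1$ is not single. Keeping blocks of one parity, we obtain at least $(K-2d)/2$ repeated vertices that occupy disjoint positions in the word.

Each of their letters is forced to equal another letter. There are therefore at most $2^{n+M-(K-2d)M/4}$ walks. Each has weight at most $2^{-11n/12}$ in modulus, so

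$$|f|\le P^{3/2}2^{-n/8}. \tag{B1}$$

**Case $a>n/12$.** We use the standard device of decoupling by a random subset. Let $U$ contain each vertex independently with probability $1/n$. Let $f_U$ be the part of $f$ from the walks for which $\mu_t\in U$ exactly when step $t$ is selected.

This condition has the same probability for all walks of the pattern, and that probability is at least $n^{-d}/4$. Hence $\|f\|_q\le4n^d\max_U\|f_U\|_q$.

Given the signs outside $U$, the sum $f_U$ is a multilinear form of degree $d$ in the signs in $U$. A monomial determines the letters written at covered steps up to $2^dd!$ choices. By Cauchy–Schwarz, the sum of the squared moduli of the coefficients is at most $2^dd!\,\Sigma$, where

$$\Sigma=\sum_{\text{covered letters}}\Big(\sum_{\text{other letters}}\prod_tw_t\Big)^2,\qquad w_t=|Q_t(\mu_t,\mu_{t+1})| .$$

The sums run over the walks of nonzero weight with the given start and pattern, and the signs in $U$ may be fixed arbitrarily. We claim that $\Sigma\lesssim\theta^a$ for every choice of signs.

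Call a step *old* if its edge was used earlier. Its letter is then a copy of an earlier letter, specified by the pattern. The uncovered steps that are not old are of three types:

1. idle steps;
2. steps $t$ whose edge is used again, next at a time $t^+$;
3. the remaining steps, which leave a branching vertex by an edge used once.

By Lemma 1 there are $O(\log M)$ steps of type 3. Put

$$\omega=\prod_{\text{type 2}}\frac{w_t^2}{\theta}\ \prod_{\text{types 1, 3}}\frac12 .$$

For fixed covered letters, summing over the other letters from last to first gives $\sum\omega\le1$. Cauchy–Schwarz then gives

$$\Sigma\le\sum_{\text{walks}}\omega^{-1}\prod_tw_t^2 .$$

For each step $t$ of type 2, attach the factor $w_{t^+}^2=|Q_{t^+}(\mu_t,\mu_{t+1})|^2$ to time $t$. Sum again from the last letter to the first. The contributions are at most:

- $1$ for an idle step;
- $\theta^2$ for a pair $t,t^+$;
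- $2\theta$ for a step of type 3;
- $\theta$ for any other step.

This proves the claim. Bonami's inequality, applied given the signs outside $U$, and the bound $d\le1+a/M$ now yield

$$\|f\|_q\lesssim q^{d/2}\theta^{a/2}\le q^{1/2}(q^{1/M}\theta)^{a/2}\le P^{1/2}e^{-\kappa n/12}. \tag{B2}$$

Sum (B1) and (B2) over products, patterns and terms, whose number is $\lesssim1$, and apply (4). For a sufficiently large fixed $K$ and all large $M$, each entry of $((W^M-\Pi)^K)^\sharp$ has $q$-norm at most $P^{-4}$. The left side of (5) then has $q$-norm at most $P^{-2}$. By Markov's inequality, (5) fails with probability at most $P^{-q}\le e^{-q}$. ∎

## Appendix C

We prove Proposition 2 in four steps.

### 1. A block code

For an integer $\ell$, choose a set $F\subset\mathbb Z/\ell$ of size $O(\sqrt\ell)$ with $0\in F$ and $F-F=\mathbb Z/\ell$. One may take the residues of $i$ and $i\lceil\sqrt\ell\rceil$ for $0\le i\le\lceil\sqrt\ell\rceil$.

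Let $\mathcal C$ be the set of words of length $\ell$ that vanish on $F$ and contain exactly $j$ ones. Put

$$\lambda(\epsilon)=|\mathcal C|\,p_+^{\ell-j}p_-^j .$$

We claim that $\ell$ and $j$ can be chosen so that

$$1<|\mathcal C|^{1/\ell}\le e^\kappa/\theta,\qquad\lambda(\epsilon_*)=1\ \text{ for some non-real }\epsilon_*\text{ with }|\epsilon_*|<r. \tag{C1}$$

Take $0<r_0<r$ with $\theta_0=\theta(r_0)>\theta e^{-\kappa}$. On the circle $|\epsilon|=r_0$ put $\eta=|p_-|^2/\theta_0$, and let $s(\eta)$ be the binary entropy in natural units.

At $\epsilon=ir_0$ we have $s(\eta)=\log2>\log(1/\theta_0)$. At $\epsilon=r_0$, Jensen's inequality gives

$$s(\eta)<2\log\big(\sqrt\eta+\sqrt{1-\eta}\big)=\log(1/\theta_0).$$

So $s(\eta)=\log(1/\theta_0)$ at some non-real point $\epsilon_0$ of the circle. Keep this value of $\eta$. The function

$$\phi(\epsilon)=s(\eta)+(1-\eta)\log p_++\eta\log p_-$$

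is holomorphic and nonconstant in the unit disc, and $\mathrm{Re}\,\phi(\epsilon_0)=\frac12[s(\eta)+\log\theta_0]=0$.

Take $j=\lfloor\eta\ell\rfloor$ and let $\ell\to\infty$. Then $|\mathcal C|^{1/\ell}\to1/\theta_0$ and $\ell^{-1}\log\lambda\to\phi$ locally uniformly. Choose integers $k_\ell$ with $2\pi ik_\ell/\ell\to\phi(\epsilon_0)$. By Hurwitz's theorem, the functions $\ell^{-1}\log\lambda-2\pi ik_\ell/\ell$ have zeros tending to $\epsilon_0$. This proves (C1).

The root $\epsilon_*$ is simple, because $\lambda'$ has only real zeros. From now on $\ell$, $j$ and $\epsilon_*$ are fixed.

### 2. The trap

Let $L\in[3M,4M]$ be a multiple of $\ell$. Let $y$ be a uniformly random binary sequence of period $L$. A *trap sequence* is $y\oplus\mathbf c$, where $\oplus$ is addition modulo 2 and $\mathbf c$ has a word of $\mathcal C$ on each block $[i\ell,(i+1)\ell)$. A word is *legal at* $t\in\mathbb Z/L$ if it occurs in a trap sequence, ending at position $t-1$.

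Let $S_t$ be the set of vertices legal at $t$. Let $A_t$ be the set of the other vertices whose last $M-1$ letters are legal at $t$. Put

$$S=\bigcup_tS_t,\qquad A=\bigcup_tA_t,\qquad B=S\cup A,\qquad\sigma=\sum_t|A_t| .$$

Each of $S_t$ and $A_t$ is a fixed set translated by a uniformly random word. Also $|A_t|\le|S_t|\asymp|\mathcal C|^{M/\ell}$, with $|A_t|=|S_t|$ when $t\equiv M\pmod\ell$, because $0\in F$. Hence $\sigma$ is exponentially large and

$$|B|\lesssim\sigma\lesssim e^{\kappa M}\theta^{-M}. \tag{C2}$$

Let $m=\lceil\kappa M\rceil$. Let $Y$ be the event that no word of length $m$ is legal at two different positions modulo $L$. Suppose a word is legal at positions that differ by $\Delta\neq0$. Since $F-F=\mathbb Z/\ell$, this forces $y_i=y_{i+\Delta}$ for at least $\lfloor m/\ell\rfloor$ prescribed values of $i$. So $Y$ fails with probability at most $L^22^{-\lfloor m/\ell\rfloor/2}$.

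On $Y$, all the sets $S_t$ and $A_t$ are disjoint. Every edge into $S_{t+1}$ comes from $S_t\cup A_t$, and the walks inside $S$ spell exactly the legal words.

### 3. The environment

Let $\xi'$ be a sample of signs independent of $y$, and mark the associated objects with a prime. We claim that, with probability $\gtrsim1$, the event $Y$ holds, $\xi'$ is regular, and

$$\sum_{\mu\in A}|\rho'^\mu(\epsilon_*)|\ge\frac\sigma{3P},\qquad\sup_{|\epsilon|\le r}\|\rho'_A\|\lesssim\frac{\sqrt\sigma}P,\qquad\sup_{|\epsilon|\le r}\|H'_{BA}\|\le e^{-cM}. \tag{C3}$$

Subscripts denote restrictions to sets of rows and columns.

Let $\hat\rho=uW'^{\,n_0}$, whose entries sum to one, and define

$$X=\sum_t\sum_{\mu\in A_t}|\hat\rho^\mu(\epsilon_*)|,\qquad Z=\sum_t\sum_{\mu\in A_t}\big[(\hat\rho^\mu)^\sharp\big]^2 .$$

Averaging over $y$ and using (8), we find that $X$ has mean at least $\sigma/P$ and $Z$ has mean $\lesssim\sigma/P^2$. Since $X^2\le\sigma Z$, the Paley–Zygmund inequality gives $X\ge\sigma/(2P)$ with probability $\gtrsim1$. By Markov's inequality we keep half of this probability when we also require $Z\lesssim\sigma/P^2$, with a larger implied constant. With (8), this gives the first two bounds of (C3) whenever $Y$ holds and $\xi'$ is regular.

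For the third bound, work on $Y$ and put $\delta=\sqrt\kappa$. Split $H'=\sum_{n\ge1}DW'^{\,n-1}$ according to the length $n$ of the walks from $\mu\in B$ to $\nu\in A$.

*Lengths $n<M-m$.* There are no such walks. The first $M-n$ letters of $\nu$ would be legal, as are its last $M-1$. These two words overlap in at least $m\ge\ell$ letters. Their positions would agree by $Y$, and $\nu$ would be legal.

*Lengths $M-m\le n\le(1+\delta)M$.* At most $2^{\delta M}$ walks join $\mu$ to $\nu$. The vertices at times $1,\dots,M-m-1$ begin with $m$ letters that are legal at different positions, so they are distinct. The mean squared modulus of the weight of each walk is thus at most $(\theta/2)^{M-m-1}$. By (4) and (C2), the squared HS norm of $(DW'^{\,n-1})^\sharp_{BA}$ has mean

$$\lesssim\sigma^24^{\delta M}(\theta/2)^{M-m}\lesssim(2\theta)^{-M}e^{2\kappa M}4^{(\delta+\kappa)M}.$$

*Lengths $(1+\delta)M<n\le n_0$.* Average over $y$ and use Lemma 2. The same mean is $\lesssim\sigma\theta^n\lesssim e^{\kappa M}\theta^{\delta M}$.

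*Lengths $n>n_0$.* For regular $\xi'$ these are covered by (6).

Since $\frac12<\theta<1$, all these bounds are exponentially small when $\kappa$ is small. By Markov's inequality, $Y$, regularity and the third bound of (C3) hold together outside an event of exponentially small probability. The claim follows.

### 4. The pole

Fix a $y$ for which the event of step 3 has conditional probability $\gtrsim1$. For $\xi'$ in this event, define $\xi=\xi'$ outside $B$ and $\xi_\mu=(-1)^{y_t}$ on $S_t$. The signs on $A$ are chosen below.

Each $\xi$ arises from at most $2^{|B|}$ samples $\xi'$. By (C2), the samples $\xi$ so obtained have total probability at least $\exp(-\theta^{-M}e^{2\kappa M})$. It remains to bound their coefficients from below.

A step of $S$ that writes $y_t\oplus\mathbf c_t$ has weight $p_+$ if $\mathbf c_t=0$ and $p_-$ otherwise. A complete block therefore has total weight $\lambda$. Put $g=\lambda^{L/\ell}$, and let $\Gamma$ be the circle of radius $M^{-2}$ around $\epsilon_*$. Inside $\Gamma$, the only zero of $1-g$ is $\epsilon_*$, where $|dg/d\epsilon|\asymp M$. On $\Gamma$ we have $|1-g|\asymp1/M$.

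On and inside $\Gamma$, a walk of length $n\le2L$ in $S$ has weight of modulus $\asymp|\mathcal C|^{-n/\ell}$. At most $C|\mathcal C|^{n/\ell}$ such walks start, or end, at a given vertex. So the absolute row and column sums of $W_{SS}^n$ are bounded, and $\|W_{SS}^n\|\le C$.

A walk of length $2L$ has $L/\ell$ more free blocks than a walk of length $L$ with the same endpoints. Hence $W_{SS}^{2L}=gW_{SS}^L$, and on $\Gamma$

$$(I-W_{SS})^{-1}=\sum_{n<L}W_{SS}^n\Big(I+\frac{W_{SS}^L}{1-g}\Big),\qquad\|(I-W_{SS})^{-1}\|\le CM^2. \tag{C4}$$

Let $h(\nu)$ be the total weight of the walks in $S$ from $\nu$ to their first visit to $S_0$, with $h=1$ on $S_0$ and $h=0$ outside $S$. It is a polynomial in $\epsilon$, bounded by $C$ on and inside $\Gamma$, and

$$(I-W_{SS})h=(1-g)\mathbf 1_{S_0}. \tag{C5}$$

At $\epsilon_*$ complete blocks have total weight one. For $\nu\in S$, the value $h(\nu)$ is then the weight of the completions of the current block. It lies in a finite set of nonzero numbers that does not depend on $M$.

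A vertex $\mu\in A$ has one or two successors in $S$. If it has two, the ratio of their values of $h$ is a positive multiple of $(p_+/p_-)^{\pm1}$, which is not real. In both cases $|(Dh)(\mu)|\ge c$ at $\epsilon_*$. Define

$$J(\epsilon)=\sum_{\mu\in A}\rho'^\mu\,(Wh)(\mu),\qquad(Wh)(\mu)=(W_0h)(\mu)+\epsilon\xi_\mu(Dh)(\mu).$$

For complex numbers $\zeta_0$ and $\zeta_\mu$, some choice of signs gives $|\zeta_0+\sum_\mu\pm\zeta_\mu|\ge\frac12\sum_\mu|\zeta_\mu|$. Neither $h$ nor $\rho'$ depends on the signs $\xi_\mu$ for $\mu\in A$. By (C3) we can therefore choose these signs so that

$$|J(\epsilon_*)|\ge c\,\sigma/P. \tag{C6}$$

Now let $\epsilon\in\Gamma$, let $x$ be any row vector, and put $z=x(I-\epsilon T)$. Equation (2), and Eq. (7) for $\xi'$, give

$$x_S(I-W_{SS})=x_AW_{AS}+[z(I-W_0)]_S, \tag{C7}$$

$$x=z(I-\epsilon T')^{-1}+\epsilon\,x(\xi-\xi')H' . \tag{C8}$$

By (C4) and (C7), $\|x_S\|\le CM^2(\|x_A\|+\|z\|)$. By (C3) and (C8), $\|x_A\|\le P^C\|z\|+2e^{-cM}\|x_B\|$. Together these give $\|x_B\|\le P^C\|z\|$, and then (C8) gives $\|x\|\le P^C\|z\|$. Thus $I-\epsilon T$ is invertible on $\Gamma$, with

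$$\|(I-\epsilon T)^{-1}\|\le P^C. \tag{C9}$$

Take $x=\rho$, so that $z=u$ and $z(I-W_0)=0$. The same relations give $\|\rho_A-\rho'_A\|\le CM^2e^{-cM}\|\rho_A\|$. By (C3), after decreasing $c$, this is at most $e^{-cM}\sqrt\sigma/P$. Multiplying (C7) by $h$ and using (C5), we obtain on $\Gamma$

$$\rho\,\mathbf 1_{S_0}=\frac{J(\epsilon)+O(e^{-cM}\sigma/P)}{1-g(\epsilon)} .$$

The function $J$ is holomorphic on and inside $\Gamma$. The residue theorem and (C6) give, for large $M$,

$$\Big|\oint_\Gamma\rho\,\mathbf 1_{S_0}\,d\epsilon\Big|\ge\frac{c\,\sigma}{MP}\ge\frac1P .$$

Finally, for every $k$,

$$\rho=\sum_{i<k}\epsilon^i\rho_{(i)}+\epsilon^k\rho_{(k)}(I-\epsilon T)^{-1}.$$

The polynomial part integrates to zero, and $|\epsilon|<r$ on $\Gamma$. By (C9), the integral is at most $P^Cr^k\|\rho_{(k)}\|$ in modulus. Hence $\|\rho_{(k)}\|\ge P^{-C-1}r^{-k}$ for all $k$. ∎
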